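# The Minimax Regret of Online Clustering with Moving Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Online $k$-Clustering with Moving Costs*, a learner keeps $k$ facilities in an $n$-vertex graph for $T$ rounds. It pays the connection cost of the clients plus $\gamma$ times the distance traveled by its facilities. Christou, Skoulakis and Cevher reduce the problem to hierarchically separated trees (HSTs) and bound the cost by $O(\log n)$ times that of the best fixed placement, plus an additive term. We determine the best possible additive term when the multiplicative factor is one and the adversary is oblivious. For $n\ge 10k$ and all $\gamma$ and $T$, its worst case over graphs of diameter at most $D\ge2$ equals

$$D\Big(n\sqrt T+\min\Big\{nT,\ (\gamma k)^{1/3}(nT)^{2/3},\ k^{3/4}\sqrt{\gamma nT}\Big\}\Big)$$

up to factors polylogarithmic in $n$. The lower bound is unconditional. Its graph encodes a probabilistically checkable proof that a vector has a flat Hadamard transform. The matching algorithm is not efficient. For HSTs we give an efficient algorithm with regret $\tilde O(D(n\sqrt T+\sqrt{\gamma nkT}))$, so general metrics can be harder than HSTs by a factor $\tilde\Omega(k^{1/4})$.

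## 1 Introduction

When demand changes over time, the facilities that serve it may have to be relocated, and relocation is expensive. Christou, Skoulakis and Cevher [6] study this tension in the following online learning problem.

**Problem 1** (*Online $k$-Clustering with Moving Costs*). A weighted graph on a set $V$ of $n$ vertices and a weight $\gamma\ge0$ are given. In each round $t=1,\dots,T$:

1. The learner opens facilities at a set $F_t\subseteq V$ of size $k$.
2. A set of clients $R_t\subseteq V$ is revealed.
3. The learner pays the distance from each client to $F_t$, plus $\gamma$ times the distance needed to move the facilities from $F_{t-1}$ to $F_t$.

The guarantee of [6] is $O(\log n)\cdot\mathrm{OPT}+O(kn^{3/2}D\max(\gamma,1)\sqrt T)$ in polynomial time. Here OPT is the cost of the best fixed placement and $D$ is the diameter. If running time is ignored, the factor $O(\log n)$ can be removed. Treating every placement as an expert with switching cost $\gamma kD$ [2, 11, 15] gives

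$$\mathrm{OPT}+\tilde O\big(D(n\sqrt{kT}+k\sqrt{\gamma nT})\big).$$

This charges for moving all $k$ facilities at every switch, which looks wasteful. A learner can move one facility at a time, and $k$ independent two-point instances force a moving term of only $D\sqrt{\gamma nkT}$. We are led to the following question.

**Q.** *How close to OPT can any learner get in Problem 1, and are HSTs already the hardest metrics?*

**Our Contribution and Techniques.** We answer (**Q**) up to polylogarithmic factors, for oblivious adversaries and $n\ge10k$. For long horizons the exponent of $k$ in the moving term is $3/4$, strictly between the two candidates above. For intermediate horizons the moving term grows as $T^{2/3}$, although the learner has full information. On HSTs the exponent is $1/2$ and the intermediate phase is absent. There are three main steps.

1. We construct a metric in which the cheap placements lie near a family of placements that are far from one another. Each member of the family is almost uncorrelated with every single demand pattern, yet some member is strongly correlated with a random sum of patterns. The adversary can then repeat a pattern for a long time without the learner profiting from it. A PCP of proximity makes all other placements expensive. No complexity assumption is involved.
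2. We match this bound with an inefficient algorithm that combines Gaussian perturbation, which limits movement, with a proximal step, which limits the connection regret.
3. On HSTs we show that a perturbed leader moves one facility at a time. This gives an efficient algorithm with multiplicative factor one that needs no rounding.

**Related Work.** Blum and Burch [4] obtain factor $1+\epsilon$ for experts with switching costs, and hence for Problem 1 in exponential time. Without moving costs, efficient online rounding is known with loss $O(k)$ [10] and $O(1)$ [13]. Coester, Huang and Mitzenmacher [7] study the variant in which the clients are seen first and the benchmark may move. We know of no earlier determination of the minimax regret of Problem 1.

Repeating a random loss over a block of rounds is the standard way to prove lower bounds with limited switching [2, 11, 19]. In those works the losses can be designed freely and every switch has the same price. Here the losses must come from a metric, and small changes are cheap.

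We borrow several tools. Our flat vectors are a Boolean relative of Kashin's representations [16]. Encoding coverage by a metric with two distances is familiar from hardness proofs for $k$-median [14]. Our algorithms build on the perturbed leader [15], its analysis by smoothing [1], and the coupling of perturbed and regularized leaders used by Sherman and Koren [19].

## 2 Preliminaries and Our Results

Edge weights are positive integers and $d$ is the shortest-path distance. A *placement* is a subset of $V$ of size $k$. We write $K:=k\ln(en/k)$, so that $\ln\binom nk\le K\le n$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in $n$, and $\log$ is to base 2.

**Definition 1.** The *connection cost* is $C_R(F):=\sum_{j\in R}d(j,F)$. The *moving distance* $M(F,F')$ is the minimum cost of a perfect matching between $F$ and $F'$.

**Definition 2.** The *regret* of a randomized algorithm on a fixed sequence $R_1,\dots,R_T$ is

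$$\mathbb E\Big[\sum_{t=1}^TC_{R_t}(F_t)+\gamma\sum_{t=2}^TM(F_{t-1},F_t)\Big]-\min_{|F|=k}\sum_{t=1}^TC_{R_t}(F).$$

The algorithm knows the graph and all parameters, including $T$. In the terminology of [6], regret at most $\beta\sqrt T$ means *1-regret with additive regret $\beta$*. Some of our bounds also track an upper bound $m\le n$ on the number of clients per round. Problem 1 itself has $m=n$. Define

$$\Psi_m:=m\sqrt T+\min\Big\{mT,\ (\gamma k)^{1/3}(mT)^{2/3},\ k^{3/4}\sqrt{\gamma mT}\Big\}.$$

The minimum is attained by its first entry when $mT\le\gamma k$, by its last when $mT\ge\gamma k^{5/2}$, and by the middle entry in between.

**Theorem 1.** *There is a constant $c$ such that the following holds for all integers $k,T\ge1$, $n\ge10k$, $1\le m\le n$, $D\ge2$ and all $\gamma\ge0$. There is an $n$-vertex graph of diameter at most $D$, with only two nonzero distances, on which every algorithm has regret at least*

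$$\frac{D\,\Psi_m}{c\log^c(2k)}$$

*on some sequence with $|R_t|\le m$ for all $t$. For all sufficiently large $T$, the graph does not depend on $T$.*

**Theorem 2.** *For every $n$-vertex graph of diameter at most $D$ and all $k\le n$, $\gamma\ge0$, $T\ge1$, some algorithm (not necessarily efficient) has regret $O\big(D\,\Psi_n\ln^{1/4}(en/k)\big)$ on every sequence.*

**Remark 1.** For $n\ge10k$ and $D\ge2$, the best worst-case additive regret of a 1-regret algorithm is therefore $\beta=\tilde\Theta\big(D(n+k^{3/4}\sqrt{\gamma n})\big)$.

### 2.1 HSTs

As in [6], an HST of height $h\ge1$ is a rooted tree whose leaves all lie at level 0 and whose root lies at level $h$. The edge from a node $v$ to its parent has weight $2^{\mathrm{lev}(v)}$. Facilities and clients lie on the $n$ leaves, and we set $D:=2(2^h-1)$.

**Theorem 3.** *On every HST there is an algorithm, using $\mathrm{poly}(n,h)$ arithmetic operations per round, whose regret on every sequence with $|R_t|\le m$ is*

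$$O\big(D(\sqrt{nmT}+\sqrt{\gamma mKT})\big).$$

*Conversely, for $m=n\ge2k$ and $h\ge2$, there is an HST on which every algorithm has worst-case regret $\Omega\big(D(n\sqrt T+\min\{nT,\sqrt{\gamma nkT}\})\big)$.*

Never moving gives regret at most $DnT$, so the two parts match up to a logarithmic factor when $m=n$. The gap to general metrics already appears with at most one client per round. For $n=10k$, $m=1$, $\gamma\ge1$ and large $T$, Theorem 3 gives $O(Dk^{1/2}\sqrt{\gamma T})$, while Theorem 1 gives $\tilde\Omega(Dk^{3/4}\sqrt{\gamma T})$.

**Remark 2.** We do not use the Cut&Round scheme of [6]. As specified in the submitted version of that paper, the scheme does not have the constant moving overhead claimed in its Theorem 4. Appendix D gives a counterexample. The main guarantee of [6] is unaffected, since it follows from Theorem 3 and the tree embedding used there.

## 3 Overview of Our Approach

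The proof of Theorem 1 has three parts. All proofs for this section are in Appendix A.

1. Section 3.1 defines a set of *flat* sign vectors.
2. Section 3.2 builds a graph whose cheap placements encode flat vectors.
3. Section 3.3 presents the adversary and shows that reacting to it does not pay.

### 3.1 Flat Vectors

Let $b\le k$ be a power of two, possibly 1. Let $H$ be the symmetric $b\times b$ Walsh–Hadamard matrix, with entries $\pm1$ and $H^2=bI$. Put $\Lambda:=\sqrt{2\ln(8k)}$.

**Definition 3.** A vector $x\in\{\pm1\}^b$ is *flat* if $\|Hx\|_\infty\le\Lambda\sqrt b$.

A flat vector has a small inner product with each row of $H$. Nevertheless, flat vectors correlate with a random signed sum of all rows almost as well as arbitrary sign vectors do.

**Lemma 1.** *Flat vectors exist, and for uniform $z\in\{\pm1\}^b$ we have $\mathbb E\max_{x\text{ flat}}\langle z,Hx\rangle\ge b^{3/2}/3$.*

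### 3.2 From Flat Vectors to Facility Placements

Flatness is a global property, whereas a client sees only its nearest facility. We therefore make flatness locally checkable. We identify *true* with $+1$, write $\mathrm{dist}$ for Hamming distance, and write $\mathrm{viol}(w)$ for the number of clauses that an assignment $w$ violates.

**Lemma 2.** *There are constants $\delta,\epsilon\in(0,1]$ and $q,c_1\ge1$ with the following property. For every $k$ there is a power of two $B$ with $k/(c_1\log^{c_1}(2k))\le B\le k$. For every power of two $b\le B$ there are a CNF formula $\Gamma$ on $k$ variables, an integer $B'\in[B,k]$, and a map $\mathrm{enc}$ from flat vectors in $\{\pm1\}^b$ to $\{\pm1\}^{B'}$ such that:*

1. *$\Gamma$ has at most $k$ clauses, and each variable occurs in at most $q$ of them.*
2. *The first $B$ coordinates of $\mathrm{enc}(x)$ are $B/b$ copies of $x$.*
3. *$\mathrm{dist}(\mathrm{enc}(x),\mathrm{enc}(x'))\ge\delta B$ whenever $x\ne x'$.*
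4. *Every $\mathrm{enc}(x)$ is a prefix of a satisfying assignment.*
5. *Every $w\in\{\pm1\}^k$ has $\mathrm{viol}(w)\ge\epsilon\,e(w)$, where $e(w):=\min_{x\text{ flat}}\mathrm{dist}(w_{1..B'},\mathrm{enc}(x))$.*

**The graph.** Let $r:=\lfloor(n-2k)/(4k)\rfloor$. Since $n\ge10k$, we have $r\ge2$ and $n/(10k)\le r\le n/(4k)$. Create one vertex for each of the $2k$ literals, and $r$ vertices for each of the following clauses:

- the $k$ *guard* clauses $v\vee\neg v$, one per variable $v$;
- the *test* clauses, namely those of $\Gamma$;
- the $2B$ *signal* clauses, namely the unit clauses on the first $B$ variables.

This uses at most $2k+4rk\le n$ vertices. Add dummy vertices to reach $n$. A clause vertex is at distance 1 from its literals, and all other pairs are at distance 2. These distances form a metric, which we realize by a weighted complete graph.

**The demand patterns.** Let $\bar H$ be the $b\times B$ matrix formed by $B/b$ copies of $H$ side by side. Put

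$$p:=\frac mn,\qquad \kappa:=\frac{\epsilon\delta}{16},\qquad \rho:=\frac{rp}{q+1}\in\Big[\frac{m}{10(q+1)k},\ \frac mk\Big].$$

For $i\in[b]$ and $s\in\{\pm1\}$, *pattern $(i,s)$* assigns a rate to every vertex:

- guard vertices have rate $p$;
- test vertices have rate $p/(q+1)$;
- vertices of the signal clauses "$w_j=s\bar H_{ij}$", for $j\le B$, have rate $2\kappa p/(q+1)$;
- all other vertices have rate 0.

The rate vector lies in the polytope $\{y\in[0,1]^n:\sum_jy_j\le m\}$, whose vertices are integral. Hence there is a random client set of size at most $m$ whose inclusion probabilities are these rates. Let $c_{i,s}(F)$ be its expected connection cost.

For an assignment $w$, let $F_w$ be the set of its $k$ true literals. Exactly $(B-s\sum_{j\le B}\bar H_{ij}w_j)/2$ of the signal clauses with positive rate are false under $w$. Therefore

$$c_{i,s}(F_w)=P+\rho\,\ell_{i,s}(w),\qquad \ell_{i,s}(w):=\mathrm{viol}(w)-\kappa s\sum_{j\le B}\bar H_{ij}w_j,\tag{1}$$

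where $P$ does not depend on $i$, $s$ or $w$. Placements of any other form do not help the learner.

**Lemma 3.** *There is a map $F\mapsto w(F)$ from placements to assignments such that $c_{i,s}(F)\ge c_{i,s}(F_{w(F)})$ for all $i,s$, and $M(F,F')\ge\frac12\mathrm{dist}(w(F),w(F'))$ for all $F,F'$.*

### 3.3 The Overall Adversary

Let $x(w)$ be a flat vector attaining $e(w)$, with ties broken by a fixed rule. Define

$$f_i(w):=\frac Bb\,\big(Hx(w)\big)_i,\qquad A:=\frac{\gamma}{\rho\Lambda}.$$

The next lemma says that a pattern can be kept for $A\sqrt b$ rounds. Even a learner who knows the pattern gains no more during that time than its initial flat vector would. The factor $\sqrt b$ is what flatness buys.

**Lemma 4.** *If $\tau\le\max\{1,A\sqrt b\}$, then for all $i,s$ and all assignments $w^1,\dots,w^\tau$,*

$$\rho\sum_{t=1}^\tau\ell_{i,s}(w^t)+\frac\gamma2\sum_{t=2}^\tau\mathrm{dist}(w^{t-1},w^t)\ \ge\ -\rho\kappa\tau\,s\,f_i(w^1).$$

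Suppose $b\tau\le T$, and let $J$ be the largest odd integer with $Jb\tau\le T$. The adversary plays $Jb$ blocks of $\tau$ rounds each, cycling $J$ times through $i=1,\dots,b$. For each block it draws a fresh uniform sign $s$. It then draws the client sets of that block independently from pattern $(i,s)$. Any remaining rounds have no clients.

**Lemma 5.** *If $\tau\le\max\{1,A\sqrt b\}$ and $b\tau\le T$, every algorithm has expected regret at least $\frac18\kappa\rho B\sqrt{\tau T}$ against this adversary.*

Theorem 1 follows by maximizing $\tau$. For long horizons the constraint $b\le B$ binds, which gives the exponent $3/4$. For intermediate horizons the constraint $b\tau\le T$ binds, which gives $T^{2/3}$.

## 4 A Matching Algorithm for General Graphs

Represent a placement by $a(F):=(d(j,F))_{j\in V}\in[0,D]^n$. Then $C_{R_t}(F)=\langle g_t,a(F)\rangle$, where $g_t$ is the indicator vector of $R_t$. For $\sigma>0$ and a standard Gaussian vector $\xi\in\mathbb R^n$, define the concave function

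$$\Phi(\theta):=\mathbb E\min_F\langle\theta+\sigma\xi,a(F)\rangle.$$

**Algorithm 1** (parameters $\sigma,\eta>0$). In round $t$, with $G_t:=\sum_{t'<t}g_{t'}$:

1. Compute $\theta_t:=\arg\max_\theta\{\Phi(\theta)-\frac\eta2\|\theta-G_t\|_2^2\}$.
2. Draw $Z_t\sim N(\theta_t,\sigma^2I)$. For $t\ge2$, draw it given $Z_{t-1}$ from a maximal coupling of the two laws.
3. Play $F_t:=\arg\min_F\langle Z_t,a(F)\rangle$, with ties broken by a fixed rule.

We state its guarantee for general loss vectors so that it also applies to batches of rounds.

**Lemma 6.** *Suppose $\|g_t\|_2\le Q$ for all $t$, and let $\eta=D\sqrt n/(Q\sqrt T)$. Then $\Pr[F_{t+1}\ne F_t]\le Q/(2\sigma)$, and*

$$\mathbb E\sum_{t=1}^T\langle g_t,a(F_t)\rangle-\min_F\sum_{t=1}^T\langle g_t,a(F)\rangle\le DQ\sqrt{nT}+\sigma D\sqrt{2nK}.$$

Because of the proximal step, the right-hand side has no term in $1/\sigma$. We can thus tune $\sigma$ against the moving cost alone. Lemma 6 and Theorem 2 are proved in Appendix B.

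## 5 The Perturbed Leader on HSTs

For a non-root node $v$, let $L(v)$ be the set of leaves in its subtree. Put $n_v:=|L(v)|$ and $\lambda_v:=2^{\mathrm{lev}(v)+1}$. Let $\chi_v(F)$ be 1 if $F\cap L(v)=\emptyset$ and 0 otherwise. As observed in [6],

$$C_R(F)=\sum_{v\ne\text{root}}\lambda_v\,|R\cap L(v)|\,\chi_v(F).\tag{2}$$

**Algorithm 2** (parameters $\sigma,\nu>0$).

1. Once and independently, draw a standard Gumbel variable $\xi_j$ for each leaf $j$, and a uniform $\zeta_v\in[0,W_v]$ for each non-root node $v$, where $W_v:=\nu n_v\sqrt{\lambda_vD}$.
2. In round $t$, play the minimizer $F_t$ of
$$\Phi_t(F):=\sum_{t'<t}C_{R_{t'}}(F)+\sum_v\zeta_v\chi_v(F)-\sigma\sum_{j\in F}\xi_j.$$

The minimizer is almost surely unique. By (2), it can be computed by dynamic programming over pairs consisting of a node and the number of facilities below it. We analyze the algorithm by raising one coefficient at a time.

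**Lemma 7.** *Fix numbers $y_u\ge0$, a non-root node $v$ and $\Delta\ge0$. Let $F$ minimize $\phi:=\Phi_1+\sum_uy_u\chi_u$, and let $F'$ minimize $\phi':=\phi+\Delta\chi_v$. Then, for every fixed client set $R$,*

$$\mathbb E\,M(F,F')\le\frac{D\Delta}{\sigma},\qquad \mathbb E\,[C_R(F)-C_R(F')]\le\frac{8\Delta}{\nu}.$$

The main point is that $F$ and $F'$ differ in at most one facility. Lemma 7 and Theorem 3 are proved in Appendix C.

## 6 Conclusion

For $n\ge10k$ we determined the minimax regret of Online $k$-Clustering with Moving Costs up to polylogarithmic factors, for every horizon and every $\gamma$. On HSTs a learner can adapt one facility at a time. A general metric can force it to move $\tilde\Omega(k)$ facilities together, and this raises the regret by a factor of up to $\tilde\Theta(k^{1/4})$.

**Limitations:** Our lower bounds concern multiplicative factor one. They do not decide the best factor achievable in polynomial time. For general graphs with $m\ll n$ clients per round, we do not have a matching upper bound. The logarithmic losses in Theorem 1 come from the PCP and from $\Lambda$, and we have not tried to optimize them.

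# Appendix

## A Proofs of Section 3

**Roadmap.** Sections A.1 to A.5 prove Lemmas 1 to 5 in order. Section A.6 chooses the parameters and proves Theorem 1.

### A.1 Flat Vectors (Proof of Lemma 1)

For uniform $x\in\{\pm1\}^b$, Hoeffding's inequality and a union bound give

$$\Pr[x\text{ is not flat}]\le2be^{-\Lambda^2/2}\le\tfrac14.$$

So flat vectors exist. The set of flat vectors is closed under negation, so the maximum in the lemma is nonnegative.

Let $g$ be a standard Gaussian vector in $\mathbb R^b$. Then $g':=Hg/\sqrt b$ is also standard Gaussian, so $z:=\mathrm{sgn}(g)$ and $x:=\mathrm{sgn}(g')$ are both uniform. The correlation of $g_i$ and $g'_j$ is $H_{ij}/\sqrt b$. The arcsine identity for Gaussian signs gives $\mathbb E[z_ix_j]=\frac2\pi\arcsin(H_{ij}/\sqrt b)$. Hence

$$\mathbb E\langle z,Hx\rangle=\tfrac2\pi\,b^2\arcsin(b^{-1/2})\ge\tfrac2\pi\,b^{3/2}.$$

By Cauchy–Schwarz, $\langle z,Hx\rangle\le b^{3/2}$ always holds. Thus

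$$\mathbb E\max_{x'\text{ flat}}\langle z,Hx'\rangle\ge\mathbb E\big[\langle z,Hx\rangle\mathbf 1[x\text{ flat}]\big]\ge\big(\tfrac2\pi-\tfrac14\big)b^{3/2}\ge\tfrac13b^{3/2}.\qquad\square$$

### A.2 The Formula (Proof of Lemma 2)

We use two published results.

**Fact 1** (Spielman [9]). *There is a constant $\delta\in(0,1]$ such that for every $B$ there is a map $\mathrm{Code}:\{\pm1\}^B\to\{\pm1\}^{B'}$ with $B'=O(B)$, computed by a circuit of size $O(B)$, under which distinct inputs have images at distance at least $\delta B$.*

By prepending the input, we may assume that $y$ is a prefix of $\mathrm{Code}(y)$.

**Fact 2** (Assignment testers of quasi-linear size; Dinur [5], building on [3]; see also [12]). *There are a finite alphabet $\Sigma$ and a constant $\epsilon_0>0$ with the following property. For every satisfiable Boolean circuit of size $S$ with $N\le S$ inputs, there is a system of at most $S\cdot\mathrm{polylog}\,S$ constraints. Each constraint involves at most two variables, taken from the $N$ Boolean inputs and from auxiliary variables over $\Sigma$. Moreover:*

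- *Every accepted input extends to an assignment that satisfies all constraints.*
- *An assignment whose input part is at Hamming distance $e$ from the set of accepted inputs violates at least an $\epsilon_0e/N$ fraction of the constraints.*

**The circuit.** Fix powers of two $b\le B\le k$. Let $\mathrm{enc}(x)$ be Code applied to $B/b$ copies of $x$. Items 2 and 3 are immediate.

Consider the circuit on $B'$ inputs that reads $x$ from the first $b$ of them, checks that $x$ is flat, and checks that the whole input equals $\mathrm{enc}(x)$. The fast Walsh–Hadamard transform uses $O(b\log 2b)$ additions of $O(\log2b)$-bit integers. So the circuit has size $O(B\log^22B)$. Apply Fact 2 to it.

**A CNF formula.** If there are fewer than $B'$ constraints, repeat all of them equally often until there are at least $B'$. Represent each auxiliary variable by $O(1)$ bits through a surjection onto $\Sigma$. Write each constraint as $O(1)$ clauses of width $O(1)$. The resulting formula $\Gamma_0$ satisfies item 4, and it satisfies item 5 with constant $\epsilon_0$.

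**Bounded occurrence.** We use the expander replacement of [18]. Replace each variable by one copy for each clause containing it, plus one *designated* copy. On these copies place a multigraph of bounded degree in which every set $X$ of at most half the copies has at least $|X|$ outgoing edges. For each edge, add two clauses expressing equality of its endpoints. Order the variables so that the designated copies of the inputs come first. Call the result $\Gamma$. Each variable occurs in at most $q=O(1)$ clauses, and item 4 still holds.

Given an assignment $w$ to $\Gamma$, let $w_0$ assign to each variable of $\Gamma_0$ the majority value of its copies. Let $\mu$ be the total number of copies that disagree with $w_0$. Then $w$ violates at least $\mu$ equality clauses. Each disagreeing copy occurs in at most one clause inherited from $\Gamma_0$. It follows that $\mu\le\mathrm{viol}(w)$ and $\mathrm{viol}_{\Gamma_0}(w_0)\le\mathrm{viol}(w)$. Consequently

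$$e(w)\le e(w_0)+\mu\le(1/\epsilon_0+1)\,\mathrm{viol}(w).$$

This is item 5 with $\epsilon=\epsilon_0/(1+\epsilon_0)$.

**Size.** The numbers of variables and clauses are at most $c_2B\log^{c_2}(2B)$ for a constant $c_2\ge1$, whatever $b$ is. Take $B$ to be the largest power of two for which this bound is at most $k$, and pad with unused variables. Maximality gives the lower bound on $B$.

If no such $B$ exists, then $k$ is bounded by a constant. In that case take $B=B'=1$, $\mathrm{enc}(x)=x$ and no clauses. Both one-dimensional sign vectors are flat, so all five items hold. $\square$

### A.3 Arbitrary Placements (Proof of Lemma 3)

Set $w(F)_v=-1$ if $F$ contains $\neg v$ but not $v$, and $w(F)_v=+1$ otherwise. This value depends only on which literals of $v$ lie in $F$. Since nonzero distances are at least 1,

$$M(F,F')\ge|F\setminus F'|=\tfrac12|F\triangle F'|\ge\tfrac12\mathrm{dist}(w(F),w(F')).$$

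For the connection cost, write $w=w(F)$ and $F_0=F\cap F_w$. Extend $c_{i,s}$ to sets of any size, with the distance to the empty set taken to be 2. Let $u$ be the number of variables that have no literal in $F$. Then $|F_0|=k-u$. The guard vertices of these variables are at distance 1 from $F_w$ and at distance 2 from $F_0$. Hence

$$c_{i,s}(F_0)\ge c_{i,s}(F_w)+urp.$$

Now add the $u$ vertices of $F\setminus F_0$ to $F_0$ one at a time. Each addition saves at most $rp$:

- A vertex that is not a literal is at distance 2 from every other vertex of positive rate. It therefore saves at most $2p\le rp$.
- A literal in $F\setminus F_0$ has its negation in $F_0$, so it saves nothing at guard vertices. It belongs to at most $q$ test clauses and one signal clause. Each of these has $r$ vertices of rate at most $p/(q+1)$, and the literal saves at most distance 1 at each of them.

Thus $c_{i,s}(F)\ge c_{i,s}(F_0)-urp\ge c_{i,s}(F_w)$. $\square$

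### A.4 A Single Block (Proof of Lemma 4)

By item 2 of Lemma 2, $|\sum_{j\le B}\bar H_{ij}w_j-f_i(w)|\le2e(w)$. Together with item 5 and $2\kappa\le\epsilon/2$, this gives

$$\ell_{i,s}(w)\ge\tfrac\epsilon2\,e(w)-\kappa sf_i(w).\tag{3}$$

Also, $|f_i(w)|\le B$ trivially, and $|f_i(w)|\le B\Lambda/\sqrt b$ by flatness.

Call round $t$ *bad* if $x(w^t)\ne x(w^1)$ and $e(w^t)<\delta B/4$. Every round that is not bad satisfies

$$\ell_{i,s}(w^t)\ge-\kappa sf_i(w^1).\tag{4}$$

Indeed, if $x(w^t)=x(w^1)$, then (4) follows directly from (3). Otherwise it follows from (3) and

$$\tfrac\epsilon2e(w^t)\ge\epsilon\delta B/8=2\kappa B\ge\kappa|f_i(w^t)-f_i(w^1)|.$$

If no round is bad, summing (4) proves the lemma.

Suppose that some round $t$ is bad. Then $\tau\ge2$, so $\tau\le A\sqrt b$. The prefix of $w^1$ is at least as close to $\mathrm{enc}(x(w^1))$ as to $\mathrm{enc}(x(w^t))$. By item 3, its distance from the latter is at least $\delta B/2$. Hence $\mathrm{dist}(w^1,w^t)\ge\delta B/4$, and the moving term in the lemma is at least $\gamma\delta B/8$.

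By (3) and flatness, each round falls short of (4) by at most $2\kappa B\Lambda/\sqrt b$. The total shortfall, multiplied by $\rho$, is at most

$$\rho\cdot A\sqrt b\cdot\frac{2\kappa B\Lambda}{\sqrt b}=2\kappa\gamma B\le\frac{\gamma\delta B}8.$$

The moving term covers it. $\square$

### A.5 Summing over Blocks (Proof of Lemma 5)

**The learner.** Condition on the signs and on the history before a round with pattern $(i,s)$. The expected connection cost of that round is $c_{i,s}(F_t)$. Ignore all movement between blocks. By Lemma 3, equation (1) and Lemma 4, the expected cost of a block is at least

$$\tau P-\rho\kappa\tau\,\mathbb E[s\,f_i(w^1)],$$

where $w^1$ is the assignment associated with the first placement of the block. That placement is chosen before any client of the block is seen, so it is independent of $s$, and the expectation vanishes. The learner's expected total cost is therefore at least $Jb\tau P$.

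**The benchmark.** Let $S_i$ be the sum of the $J$ signs used with row $i$. Since $J$ is odd, $z:=\mathrm{sgn}(S)$ is uniform in $\{\pm1\}^b$. By independence and symmetry, $\mathbb E[S\mid z]=\mu z$ with $\mu=\mathbb E|S_1|$. Khintchine's inequality [8] gives $\mu\ge\sqrt{J/2}$.

Choose a flat $x$ maximizing $\langle z,Hx\rangle$, as a function of $z$. Extend $\mathrm{enc}(x)$ to a satisfying assignment $w$. By (1) and Lemma 1, the expected total cost of $F_w$ is

$$Jb\tau P-\rho\kappa\tau\frac Bb\,\mathbb E\langle S,Hx\rangle\ \le\ Jb\tau P-\frac{\rho\kappa B}{3\sqrt2}\,\tau\sqrt{Jb}.$$

The best placement in hindsight costs no more than $F_w$. Finally, $Jb\tau\ge T/3$, so $\tau\sqrt{Jb}\ge\sqrt{\tau T/3}$. The lemma follows because $3\sqrt6<8$. $\square$

### A.6 Proof of Theorem 1

Let $\tau^*:=\min\{T,\ A^{2/3}T^{1/3},\ A\sqrt B\}$. If $\tau^*<2$, take $\tau=b=1$.

Otherwise take $\tau=\lfloor\tau^*/2\rfloor$, and let $b\ge1$ be the smallest power of two with $b\ge(\tau/A)^2$. Then $\tau\le A\sqrt b$. Also $b\le B$, because $\tau\le A\sqrt B$ and $B$ is a power of two. If $b=1$, then $b\tau\le T$ is clear. If $b>1$, then $b\tau<2\tau^3/A^2\le T$.

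In both cases Lemma 5 applies, and $\tau\ge(1+\tau^*)/6$. So for every algorithm, some fixed sequence forces regret $\Omega(\rho B\sqrt{(1+\tau^*)T})$.

We have $\rho=\Theta(m/k)$ and $A\ge\gamma k/(m\Lambda)$, and $B$ is within a polylogarithmic factor of $k$. Up to a factor polylogarithmic in $k$, the regret is thus at least

$$m\sqrt T+m\sqrt{T\cdot\min\Big\{T,\ \Big(\frac{\gamma k}m\Big)^{2/3}T^{1/3},\ \frac{\gamma k^{3/2}}m\Big\}}=\Psi_m.$$

Multiplying all distances by $\lfloor D/2\rfloor\ge D/3$ gives the stated bound.

The graph depends on $T$ only through $b$. Once $T\ge AB^{3/2}$ we have $\tau^*=A\sqrt B$, so $b$ no longer depends on $T$. $\square$

## B Proofs of Section 4

### B.1 Proof of Lemma 6

Distinct placements have distinct vectors $a(F)$, so the minimizer in the definition of $\Phi$ is almost surely unique. Hence $\Phi$ is differentiable and $\nabla\Phi(\theta_t)=\mathbb E\,a(F_t)$. The optimality of $\theta_t$ gives

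$$\mathbb E\,a(F_t)=\nabla\Phi(\theta_t)=\eta(\theta_t-G_t).\tag{5}$$

**Switching.** Let $\vartheta=\theta_{t+1}-\theta_t$. By concavity and (5),

$$0\ge\langle\nabla\Phi(\theta_{t+1})-\nabla\Phi(\theta_t),\vartheta\rangle=\eta\langle\vartheta-g_t,\vartheta\rangle.$$

So $\|\vartheta\|_2\le Q$. By Pinsker's inequality, the laws of $Z_t$ and $Z_{t+1}$ are at total variation distance at most $Q/(2\sigma)$. The maximal coupling gives the first claim.

**Connection cost.** Let $U_t$ be the maximum value in step 1 of Algorithm 1. Evaluating the objective of round $t+1$ at $\theta_t$ and using (5),

$$U_{t+1}\ge\Phi(\theta_t)-\tfrac\eta2\|\theta_t-G_t-g_t\|_2^2\ge U_t+\mathbb E\langle g_t,a(F_t)\rangle-\tfrac\eta2Q^2.\tag{6}$$

There are at most $e^K$ placements, and each has $\|a(F)\|_2\le D\sqrt n$. The Gaussian maximal inequality gives $U_1\ge\Phi(0)\ge-\sigma D\sqrt{2nK}$.

For every $F$ we have $\Phi(\theta)\le\langle\theta,a(F)\rangle$. Maximizing over $\theta$ gives $U_{T+1}\le\langle G_{T+1},a(F)\rangle+nD^2/(2\eta)$. Summing (6) therefore bounds the difference in the lemma by

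$$\frac{nD^2}{2\eta}+\frac{\eta Q^2T}2+\sigma D\sqrt{2nK}.$$

Substituting the value of $\eta$ completes the proof. $\square$

### B.2 Proof of Theorem 2

Each change of placement costs at most $\gamma kD$. We give one algorithm for each entry of the minimum in $\Psi_n$.

*First entry.* Never moving has regret at most $DnT$. When $\gamma=0$ we use the next algorithm instead.

*Second entry.* Let $\tau_0=(\gamma k/n)^{2/3}T^{1/3}$. If $\tau_0\ge T$, the first entry is no larger than the second, and there is nothing to prove. Otherwise group the rounds into batches of length $\tau=\max\{1,\lceil\tau_0\rceil\}\le T$, the last one possibly shorter.

Run Algorithm 1 on the at most $2T/\tau$ summed loss vectors, with $Q=\tau\sqrt n$ and $\sigma=K^{-1/2}$. The placement changes at most $T/\tau$ times. So the regret is at most

$$Dn\sqrt{2\tau T}+D\sqrt{2n}+\frac{\gamma kDT}\tau=O\big(D(n\sqrt T+(\gamma k)^{1/3}(nT)^{2/3})\big).$$

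*Third entry.* For $\gamma>0$, run Algorithm 1 with $Q=\sqrt n$ and $\sigma=\sqrt{\gamma kT}/K^{1/4}$. The regret is at most

$$Dn\sqrt T+\sigma D\sqrt{2nK}+\frac{\gamma kDT\sqrt n}{2\sigma}=O\big(D(n\sqrt T+K^{1/4}\sqrt{\gamma knT})\big).$$

Since $K^{1/4}\sqrt k=k^{3/4}\ln^{1/4}(en/k)$, the theorem follows. $\square$

## C Proofs of Section 5

Along the non-root nodes of a leaf-to-root path, the values $\lambda_u$ double at each step and sum to $D$. In particular, along such a path,

$$\sum_u\sqrt{\lambda_u/D}\le\sum_{i\ge0}2^{-i/2}<4.\tag{7}$$

### C.1 Proof of Lemma 7

We work on the almost sure event that both minimizers are unique.

**At most one facility moves.** Suppose $F\ne F'$. Then $\phi(F)<\phi(F')$ and $\phi'(F')<\phi'(F)$. So $F$ misses $L(v)$, and $F'$ contains some $j\in L(v)$. We use the exchange argument for laminar convex functions [17].

Put $\partial(u):=|F'\cap L(u)|-|F\cap L(u)|$. This equals 1 at $j$ and 0 at the root. Let $o$ be the lowest ancestor of $j$ with $\partial(o)\le0$. Its child toward $j$ has $\partial>0$, so another child has $\partial<0$. Descending through nodes with $\partial<0$, we reach a leaf $j'\in F\setminus F'$.

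Let $X=F+j-j'$ and $X'=F'-j+j'$. Passing from $(F,F')$ to $(X,X')$ changes facility counts only on the two paths below $o$. At each such node the larger count drops by one and the smaller count rises by one. Now $\phi$ is a linear function plus a nonnegative combination of the terms $\chi_u$, and $\chi_u$ is the convex function $\max\{0,1-\text{count}\}$ of the count at $u$. Hence

$$\phi(X)+\phi(X')\le\phi(F)+\phi(F').$$

Since $\phi(X')\ge\phi(F)$, we get $\phi(X)\le\phi(F')$. Both $X$ and $F'$ meet $L(v)$, so $\phi'(X)\le\phi'(F')$. By uniqueness, $F'=F+j-j'$.

**Moving distance.** Let $\alpha$ be the minimum of $\phi$ over placements that miss $L(v)$. Let $\beta$ be its minimum over placements with exactly one facility in $L(v)$. If either family is empty, then $F=F'$ by the previous step. Otherwise $F\ne F'$ implies $\alpha\le\beta\le\alpha+\Delta$.

Condition on all the noise except $(\xi_j)_{j\in L(v)}$. Then $\alpha$ is fixed, and $\beta=\min_{j\in L(v)}(\beta_j-\sigma\xi_j)$ for fixed numbers $\beta_j$. A maximum of independent shifted standard Gumbel variables is again a shifted standard Gumbel variable, and its density is at most 1. So $\beta$ has density at most $1/\sigma$, and $\Pr[F\ne F']\le\Delta/\sigma$. One facility moves by at most $D$, which proves the first bound.

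**Connection cost.** For a non-root node $u$, let $\mathcal E_u$ be the event that $F$ misses $L(u)$ and $F'$ meets it. Condition on all the noise except $\zeta_u$. The minimum of $\phi$ over placements missing $L(u)$ has the form $\alpha_0+\zeta_u$ with $\alpha_0$ fixed. (If there is no such placement, $\mathcal E_u$ cannot occur.) The minimum over placements meeting $L(u)$ is a fixed number $\beta_0$.

On $\mathcal E_u$ we have $\alpha_0+\zeta_u\le\beta_0\le\alpha_0+\zeta_u+\Delta$. Thus $\Pr[\mathcal E_u]\le\Delta/W_u$.

If $F'=F+j-j'$, only the terms of (2) on the path above $j$ can decrease. Let $u$ be the highest node on this path such that $F$ misses $L(u)$. Then $u$ is $v$ or a non-root ancestor of $v$, and $\mathcal E_u$ holds. The total decrease is at most $2\lambda_un_u$. Summing over the possible $u$ and using (7),

$$\mathbb E[C_R(F)-C_R(F')]\le\sum_u\frac{2\lambda_un_u\Delta}{W_u}=\frac{2\Delta}\nu\sum_u\sqrt{\lambda_u/D}\le\frac{8\Delta}\nu.\qquad\square$$

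### C.2 The Upper Bound in Theorem 3

By (2), we can pass from $\Phi_t$ to $\Phi_{t+1}$ by raising one coefficient at a time. The increments are deterministic and sum to $|R_t|D\le mD$. Lemma 7 and the triangle inequality give

$$\mathbb E\,M(F_t,F_{t+1})\le\frac{mD^2}\sigma,\qquad\mathbb E[C_{R_t}(F_t)-C_{R_t}(F_{t+1})]\le\frac{8mD}\nu.$$

Let $F^*$ be a best fixed placement. We have $\Phi_{t+1}(F_{t+1})\ge\Phi_t(F_t)+C_{R_t}(F_{t+1})$. Summing over $t$ and using $\Phi_{T+1}(F_{T+1})\le\Phi_{T+1}(F^*)$,

$$\sum_tC_{R_t}(F_{t+1})\le\mathrm{OPT}+\Phi_1(F^*)-\Phi_1(F_1).$$

The variables $\zeta_v$ contribute at most $\sum_vW_v$ to the last difference. The numbers $n_v$ sum to $n$ on each level, so (7) gives $\sum_vW_v\le4\nu nD$.

A standard Gumbel variable has $\mathbb E\xi_j\ge0$ and $\mathbb Ee^{\xi_j/2}=\sqrt\pi$. So the expected contribution of the variables $\xi_j$ is at most

$$\sigma\,\mathbb E\max_F\sum_{j\in F}\xi_j\le2\sigma\ln\Big(\binom nk\pi^{k/2}\Big)=O(\sigma K).$$

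Altogether the regret is

$$O\Big(\nu nD+\frac{mDT}\nu+\sigma K+\frac{\gamma mD^2T}\sigma\Big).$$

Take $\nu=\sqrt{mT/n}$ and $\sigma=D\sqrt{(1+\gamma)mT/K}$, and recall that $K\le n$. $\square$

### C.3 The Lower Bound in Theorem 3

This is the usual block argument. Let $r=\lfloor n/(2k)\rfloor$. Give the root $2k$ children. From each child let a path descend to a level-1 node that has $r$ leaves, which we call a *cluster*. Attach any remaining leaves to one of these level-1 nodes; they never host clients. Distances are 2 below the same level-1 node and $D\ge6$ otherwise.

Let $\tau=\max\{1,\min\{T,\lfloor\gamma/r\rfloor\}\}$, and play $J=\lfloor T/\tau\rfloor$ blocks of $\tau$ rounds. In each block, each cluster is active independently with probability $1/2$. The clients throughout the block are the leaves of the active clusters. Any remaining rounds have no clients.

Moving a facility by distance $\ell$ lowers the connection cost of a round by at most $r\ell$. Since $(\tau-1)r\le\gamma$, moving within a block never pays. The learner's cost in a block is thus at least that of keeping its first placement, and that placement is independent of which clusters are active.

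An active cluster with no facility below its level-1 node costs $rD$ per round. One facility in the cluster saves $Y:=rD-2(r-1)\ge2rD/3$, and $f$ facilities below that node save at most $fY$. So the learner's expected total saving is at most $kY\tau J/2$.

For the benchmark, pair up the clusters. In each pair, place a facility in the cluster that is active more often. By Khintchine's inequality, that cluster is active in at least $J/2+\sqrt J/4$ blocks in expectation. The expected regret is therefore at least

$$kY\tau\sqrt J/4=\Omega(Dn\sqrt{\tau T}).$$

Since $\tau=\Omega(1+\min\{T,\gamma k/n\})$, the bound follows. $\square$

## D The Moving Overhead of Cut&Round

Take a star with $n$ leaves, $k=1$ and $\gamma=1$. Cut&Round visits the leaves in a fixed order $1,\dots,n$, using independent uniform thresholds $\alpha_u$ that are shared between inputs. On a fractional placement $y$, it opens the first leaf $u$ with

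$$\alpha_u\le p_u:=\frac{y_u}{y_u+\dots+y_n}.$$

Let $y$ be uniform. Obtain $y'$ by moving mass $\eta<1/n$ from leaf 1 to leaf $n$, at fractional moving cost $2\eta$. Then $p_1=1/n$ and $p'_1=1/n-\eta$. For $1<u<n$,

$$p_u=\frac1{n-u+1},\qquad p'_u=\frac1{n-u+1+n\eta}.$$

For $u<n$, the probability that $u$ is opened under $y$ but not under $y'$ is $\frac1n(1-p'_u/p_u)$. These events are disjoint, and each causes a move of distance 2. The expected moving cost is therefore at least

$$2\eta\Big(1+\sum_{i=2}^{n-1}\frac1{i+n\eta}\Big).$$

As $\eta\to0$, the ratio of this bound to the fractional moving cost tends to $\sum_{i=1}^{n-1}1/i$. This is unbounded in $n$, and it exceeds the claimed constant 4 once $n\ge32$. The analysis in [6, Claim 20] assumes that the child whose mass changes is visited first, which no fixed order can ensure for all pairs of inputs.
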